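# Lifetime and storage capacity of limit-cycle memories in open quantum discrete modern Hopfield networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The open quantum modern Hopfield network of Kimura and Kato can retrieve a stored pattern as a limit cycle. We determine how long such a memory lasts under the exact master equation on $N$ qubits. We assume an even exponent $x\ge4$, a fixed positive temperature, and $p$ unbiased random patterns with $N^{x-2}\log^5N\le p\le\alpha_0N^{x-1}$, where $\alpha_0$ is a small constant. With high probability over the patterns, the lifetime $\tau$ of a memory held on a stable limit cycle around the origin satisfies
$$c\sqrt{N^x/p}\;\le\;\log\tau\;\le\;C\sqrt{N^x/p}\,\log^2N .$$
The main result is the upper bound. It is caused by rare bursts of quantum jumps that dephase all qubits at once. For a sufficiently strong transverse field, these bursts make every initial state paramagnetic within the same time. The lower bound also holds for stable fixed points, so both retrieval phases store at least a constant times $N^{x-1}$ patterns.

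## I. Introduction

The Hopfield network stores binary patterns as attractors of a spin system [1]. Its modern version uses an energy of degree $x$, which raises the number of stored patterns to order $N^{x-1}$ [2,3]. Newman proved that, at a small load of this order, the classical memories are protected by energy barriers proportional to $N$ [4].

Rotondo *et al.* embedded the quadratic network in a quantum master equation with a transverse field and found retrieval by limit cycles (LCs) [5]. Kimura and Kato extended this model to higher $x$ [6]. Their analysis concerns one stored pattern. They found that the paramagnetic (PM) solution is always stable for $x>2$ and coexists with the ferromagnetic (FM) solutions and the LC. They left the storage capacity open.

Two earlier works are closest to this question. Fiorelli *et al.* proved that the mean-field equations of such models are exact for a fixed number of patterns and finite times [7]. Bödeker *et al.* computed an optimal capacity for stationary memories of the quadratic model, using replicas and a dilution approximation [8]. They also noted an additional dephasing term at extensive load. Neither work determines the lifetime of a memory. General bottleneck theorems [9] bound mixing times from below, and they require information about the steady state.

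The classical barriers suggest a lifetime $e^{cN}$. We show that this is false for LC memories at high load. Twice per period, the overlap along $Z$ vanishes and the memory is carried by coherences. Flipping one spin changes a typical local field by about $1/s$, where $s\approx\sqrt{N^x/p}$. A measurement of a few fields with this resolution therefore dephases the whole network. We prove that the environment performs such a measurement with a burst of $O(s\log N)$ jumps. The network then falls into the PM state, whose stability makes the loss lasting. We also prove that memories survive for a time $e^{cs}$, so $s$ is the correct exponent up to logarithms.

Section II defines the model and its readout. Section III states and proves the results. Section IV lists the questions that remain.

## II. Open quantum discrete modern Hopfield network

### A. Model

Fix an even integer $x\ge4$, an inverse temperature $0<\beta<\infty$, and a field $\Omega\ge0$. The entries of the patterns $\xi^1,\dots,\xi^p\in\{\pm1\}^N$ are independent and unbiased. For a configuration $\sigma$, let $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$, and let $\sigma^I$ be $\sigma$ with the spins in $I$ flipped. The local fields are
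$$h_k(\sigma)=\sum_{\mu=1}^p\xi_k^\mu\Big(\frac1N\sum_{j\ne k}\xi_j^\mu\sigma_j\Big)^{x-1}.$$
We exclude $j=k$, as in the classical update rule of Ref. [6]. We write $X_k,Y_k,Z_k$ for the Pauli matrices and regard functions of $\sigma$ as operators diagonal in the $Z$ basis. The generator is
$$\mathcal L\rho=-i[H,\rho]+\sum_{k,\pm}\Big(L_{k\pm}\rho L_{k\pm}^\dagger-\tfrac12\{L_{k\pm}^\dagger L_{k\pm},\rho\}\Big),$$
$$H=\Omega\sum_kX_k,\qquad L_{k\pm}=f_\pm(h_k)\sigma_k^\pm,\qquad f_\pm(h)=\frac{e^{\pm\beta h/2}}{\sqrt{2\cosh\beta h}} .$$
Let $\mathcal T_t=e^{t\mathcal L}$. We always assume $p\le N^{x-1}$ and set
$$\alpha=\frac p{N^{x-1}},\qquad \lambda=1+\sqrt{\alpha N},\qquad s=\frac N\lambda,\qquad \varepsilon_N=\sqrt\alpha+\frac1{\log N}.$$
Then $\sqrt N/2\le s\le N$. Up to a factor of two, $s=\min\{N,\sqrt{N^x/p}\}$.

### B. Time evolution of averaged spins

Let $M^\nu=(M_Z^\nu,M_Y^\nu)=N^{-1}\sum_k\xi_k^\nu(Z_k,Y_k)$. A direct calculation gives the exact identity
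$$\mathcal L^*(M^\nu)=JM^\nu+\Phi^\nu e_Z-\Big(\frac1N\sum_i\xi_i^\nu\Gamma_iY_i\Big)e_Y,\tag{1}$$
where
$$J=\begin{pmatrix}-1&2\Omega\\-2\Omega&-1/2\end{pmatrix},\qquad \Phi^\nu=\frac1N\sum_k\xi_k^\nu\tanh\beta h_k,$$
$$\Gamma_i(\sigma)=\frac12\sum_{k\ne i,\pm}\mathbf 1\{\sigma_k=\mp1\}\big[f_\pm(h_k(\sigma))-f_\pm(h_k(\sigma^i))\big]^2 .$$
Note that $\|e^{tJ}\|\le e^{-t/2}$. The one-pattern equation of Ref. [6] is
$$\dot v=Jv+\tanh(\beta v_Z^{x-1})\,e_Z,\qquad v=(v_Z,v_Y).\tag{2}$$
An *attractor* is a compact asymptotically stable set of Eq. (2). A *retrieval region* is a compact neighborhood of an attractor that lies in its basin.

### C. Readout

We read the network by measuring each qubit in the $Z$ or $Y$ basis, chosen by an independent fair coin. For $a=Z,Y$, let $\hat M_a^\nu$ be $2/N$ times the sum of $\xi_k^\nu\times(\text{outcome})$ over the qubits measured in basis $a$. We use two POVM elements:

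- $F^\mu(U,b)$ is the event that $\hat M^\mu\in U$ and $|\hat M_a^\nu|\le b$ for all $\nu\ne\mu$ and both $a$.
- $E_d$ is the event that $|\hat M_a^\nu|>d$ for some $\nu$ and $a$.

The readout is performed once, and the evolution before it is unmonitored.

## III. Results

### A. Lifetime and storage capacity

All theorems hold for large $N$, on one event whose probability over the patterns tends to one. Constants may depend on $x,\beta,\Omega$ and on the fixed sets and tolerances. They never depend on $N$, $p$, $\mu$, or the initial state.

**Theorem 1 (LC memories are forgotten).** *Suppose that Eq. (2) has an asymptotically stable LC encircling the origin, with retrieval region $U$. For every sufficiently small $b>0$ there are $\alpha_0,C>0$ such that the following holds whenever*
$$N^{x-2}\log^5N\le p\le\alpha_0N^{x-1}.\tag{3}$$
*For every state $\rho$ and every $T\ge\exp(Cs\log^2N)$,*
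$$\frac1T\int_0^T\sum_{\mu=1}^p\operatorname{tr}\big[F^\mu(U,b)\,\mathcal T_t\rho\big]\,dt\le\frac1N .$$

In particular, every stationary state has total weight at most $1/N$ on these $p$ limit cycles.

**Theorem 2 (complete forgetting in a strong field).** *For every $d>0$ there is $\Omega_0(x,\beta,d)$ such that, for each $\Omega\ge\Omega_0$, there are $\alpha_0,C>0$ with the following property. Under Eq. (3), for every state $\rho$,*
$$\operatorname{tr}[E_d\,\mathcal T_t\rho]\le1/N\qquad\text{for all }t\ge\exp(Cs\log^2N).$$

**Theorem 3 (retrieval).** *Let $U$ be a retrieval region of any attractor, and let $\mathcal K$ be a compact subset of its basin. There is $t_0$ such that, for every sufficiently small $b>0$, there are $\alpha_0,c>0$ with the following property. Let $p\le\alpha_0N^{x-1}$. For every $\mu$ and every cue $\sigma$ with $(m_\mu(\sigma),0)\in\mathcal K$ and $\max_{\nu\ne\mu}|m_\nu(\sigma)|\le b$,*
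$$\operatorname{tr}\big[F^\mu(U,b)\,\mathcal T_t(|\sigma\rangle\langle\sigma|)\big]\ge1-te^{-cs}\qquad(t\ge t_0).$$

A pattern with independently flipped bits satisfies the condition on the other overlaps with high probability.

Define the lifetime $\tau$ of such a cue as the infimum of the times $t\ge t_0$ at which the retrieval probability is below $1/2$. Theorems 1 and 3 give the following law.

**Corollary.** *For an LC as in Theorem 1, a cue as in Theorem 3, and $p$ as in Eq. (3),*
$$c\sqrt{N^x/p}\le\log\tau\le C\sqrt{N^x/p}\,\log^2N .$$
*For $p\le N^{x-2}$, one has $\log\tau\ge cN$.*

For $x=4$, an LC thus holds $N^2$ patterns for an exponential time, but it holds $\alpha_0N^3$ patterns only for a time $\exp(N^{1/2+o(1)})$.

Such LCs were found numerically in Ref. [6]. Their existence for large $\beta$, and $\Omega$ large depending on $\beta$, follows from the averaging theorem [10, Theorem 4.1.1]. Indeed, the averaged radial velocity of Eq. (2) is
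$$-\frac{3r}4+\frac1{2\pi}\int_0^{2\pi}\cos\theta\,\tanh\big(\beta(r\cos\theta)^{x-1}\big)\,d\theta .$$
As $\beta\to\infty$, it converges to $-3r/4+2/\pi$ in $C^1$ on compact subsets of $(0,\infty)$. It therefore has a simple attracting zero near $8/(3\pi)<1$. The resulting LC crosses the axis $v_Y=0$ at an overlap that a cue can realize.

### B. Local fields of random patterns

Write $|y|_N=(N^{-1}\sum_ky_k^2)^{1/2}$. The two lemmas of this subsection are the only places where the randomness of the patterns is used. Their constants depend only on $x$.

**Lemma 1.** *With probability tending to one, $|\xi^\mu\cdot\xi^\nu|\le N^{2/3}$ for all $\mu\ne\nu$, and for all $\sigma,\mu,i$,*
$$|h_i|\le C\lambda,\qquad |h|_N\le C\big(\varepsilon_N+\max_\nu m_\nu^2\big),\tag{4}$$
$$|h-m_\mu^{x-1}\xi^\mu|_N\le C\big(\varepsilon_N+\max_{\nu\ne\mu}m_\nu^2\big),\qquad \big|N^{-1}\xi^\mu\cdot h-m_\mu^{x-1}\big|\le C\varepsilon_N,\tag{5}$$
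$$\sum_k\big(h_k(\sigma)-h_k(\sigma^i)\big)^2=\sum_k\big(h_i(\sigma)-h_i(\sigma^k)\big)^2\le C\varepsilon_N^2.\tag{6}$$

*Proof.* The first claim follows from Hoeffding's inequality.

For the others, let $G_1,\dots,G_p$ be independent copies of a centered variable $G$. Suppose that $|G|\le CV^x$ and $|G|\le DV^2$, where $V\ge1$ and $\mathbb Ee^{V^2/K}\le2$ for an absolute constant $K$. Since $e^y\le1+y+y^2e^{|y|}$, we have $\mathbb Ee^{\theta G}\le e^{C\theta^2}$ for $|\theta|\le1/(2KD)$. Chernoff's bound with $\theta=\min\{\sqrt{N/p},1/(2KD)\}$ gives
$$\Big|\sum_\mu G_\mu\Big|\le C\big(\sqrt{pN}+DN\big)\tag{7}$$
with probability at least $1-2e^{-10N}$. This permits a union bound over $\sigma$, over sites, and over unit vectors $u$ in a $\frac12$-net of size $5^N$.

We apply Eq. (7) three times. Each time $V=1+|u\cdot\xi|+|S|/\sqrt N$, where $S$ is the indicated sum. Define polynomials $P,Q$ by $(S+\epsilon)^{x-1}=P(S)+\epsilon Q(S)$ for $\epsilon=\pm1$.

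*A single field.* Take $S=\sum_{j\ne i}\xi_j\sigma_j$ and $G=\xi_i(S/\sqrt N)^{x-1}$, with $D=N^{(x-3)/2}$. This gives $|h_i|\le C\lambda$.

*The vector of fields.* Take $S=\xi\cdot\sigma$. One pattern contributes $N^{-(x-1)/2}G$ to $u\cdot h$, where
$$G=N^{-(x-1)/2}\big[(u\cdot\xi)P(S)-(u\cdot\sigma)Q(S)\big]$$
is centered. Restrict $G$ to the event $|S|\le N/\log N$ and recenter it. The shift is superpolynomially small, and we may take $D=C(\sqrt N/\log N)^{x-2}$.

Let $\mathcal B=\{\nu:|m_\nu|>1/\log N\}$. Any $3\log^2N$ or fewer patterns have a Gram matrix of norm at most $2N$. Hence $|\mathcal B|\le2\log^2N$ and $\sum_{\mathcal B}m_\nu^2\le2$. Equation (7) now gives
$$\Big|h-\sum_{\nu\in\mathcal B}m_\nu^{x-1}\xi^\nu\Big|_N\le C\varepsilon_N .$$
For $\mathcal B'\subset\mathcal B$, the Gram bound and $x\ge4$ give $|\sum_{\mathcal B'}m_\nu^{x-1}\xi^\nu|_N\le2\max_{\mathcal B'}m_\nu^2$. Equations (4) and (5) follow.

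*Differences.* For $k\ne i$,
$$h_k(\sigma)-h_k(\sigma^i)=2\sigma_iN^{-(x-1)}\sum_\mu\xi_i^\mu\xi_k^\mu\,Q\Big(\sum_{j\ne i,k}\xi_j^\mu\sigma_j\Big).$$
Its modulus is symmetric in $i$ and $k$. Write $Q(S-\epsilon)=Q_0(S)-\epsilon Q_1(S)$. For $u_i=0$, take $S=\sum_{j\ne i}\xi_j\sigma_j$ and
$$G=N^{-(x-2)/2}\xi_i\big[(u\cdot\xi)Q_0(S)-(u\cdot\sigma)Q_1(S)\big],\qquad D=CN^{(x-3)/2}.$$
Equation (7) bounds the Euclidean norm of the vector of differences by $C(\sqrt\alpha+N^{-1/2})$. ∎

The next lemma shows that most fields distinguish nearby configurations at resolution $1/s$.

**Lemma 2.** *Let $p\ge N^{x-2}$. There is $\delta>0$ such that the following holds with probability tending to one. For all $\sigma$, all $I$ with $1\le|I|\le14x$, and both signs, at most $N/32$ sites $k$ satisfy*
$$|h_k(\sigma)\pm h_k(\sigma^I)|\le\delta/s.\tag{8}$$

*Proof.* Fix $\sigma$, $I$, the sign, and a set $K$ of $\lceil N/64\rceil$ sites outside $I$. Put $\eta_j^\mu=\xi_j^\mu\sigma_j$, $U_\mu=\sum_{j\in I}\eta_j^\mu$, and $S_\mu=\sum_{j\notin I}\eta_j^\mu$. For $k\in K$,
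$$N^{x-1}\sigma_k\big(h_k(\sigma)\pm h_k(\sigma^I)\big)=\sum_\mu\eta_k^\mu\,\psi_\mu(S_\mu-\eta_k^\mu),\tag{9}$$
where $\psi_\mu(y)=(y+U_\mu)^{x-1}\pm(y-U_\mu)^{x-1}$.

Call $\mu$ *active* if $U_\mu\ne0$ and $\sqrt N\le|S_\mu|\le N/4$. At least $cp$ patterns are active, except with probability $e^{-c'p}\le e^{-c'N^2}$. For active $\mu$, the binomial expansion shows that $\psi_\mu(S_\mu-1)$ and $\psi_\mu(S_\mu+1)$ have the same sign and modulus at least $w=N^{(x-2)/2}$. Thus the two possible values of the $\mu$-th term in Eq. (9) differ by more than $w$.

Condition on all $U_\mu,S_\mu$, and reveal the vectors $(\eta_k^\mu)_\mu$, $k\in K$, one at a time. At each step their entries are conditionally independent. For active $\mu$, each sign has conditional probability at least $1/4$.

The Kolmogorov–Rogozin inequality [11] concerns a sum of independent variables whose $\mu$-th term lies in any interval of length $w$ with probability at most $q_\mu$. It states that the sum lies in an interval of length $L\ge w$ with probability at most $CL/\big(w\sqrt{\sum_\mu(1-q_\mu)}\big)$. Equation (8) confines the sum (9) to an interval of length at most $4\delta w\sqrt p$. Its conditional probability is therefore at most $C\delta$.

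Given enough active patterns, all $k\in K$ thus satisfy Eq. (8) with probability at most $(C\delta)^{N/64}$. For small $\delta$, a union bound over $\sigma$, $I$, the sign, and $K$ completes the proof. ∎

From now on we fix patterns that satisfy these lemmas.

### C. Erasure by a burst of jumps

Write $\mathcal A\succeq\mathcal B$ if $\mathcal A-\mathcal B$ is completely positive, and let $\operatorname{Ad}_K\rho=K\rho K^\dagger$. We use two forms of the Cauchy–Schwarz inequality:
$$\mathbb E\operatorname{Ad}_V\succeq\operatorname{Ad}_{\mathbb EV},\qquad \Big(\sum_i|c_i|\Big)\sum_i|c_i|\operatorname{Ad}_{V_i}\succeq\operatorname{Ad}_{\sum_ic_iV_i}.\tag{10}$$

We first show that the evolution contains, with a controlled weight, any polynomial in the jump operators. The proof applies Richardson extrapolation to the jump times.

**Lemma 3.** *Let $K=\sum_wc_wL_w$, where each $L_w$ is a product of at most $n$ jump operators and $\sum_w|c_w|\le12^n$. For $0<t\le N^{-2}$ there is an operator $\tilde K$ such that*
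$$\|\tilde K-K\|\le CNt\|K\|+(C/N)^n,\qquad \mathcal T_t\succeq\frac{(t/n)^n}{24^{2n}\,n!}\operatorname{Ad}_{\tilde K}.$$

*Proof.* Let $A=-iH-\frac12\sum L^\dagger L$, so that $\|A\|\le CN$. For $L_w=L_{w_m}\cdots L_{w_1}$, define
$$G_w(r)=\mathbb E\big[e^{-r\tau_mA}L_{w_m}e^{r(\tau_m-\tau_{m-1})A}\cdots L_{w_1}e^{r\tau_1A}\big],$$
where $(\tau_i)$ is uniform on $0<\tau_1<\dots<\tau_m<1$. In the jump expansion of $\mathcal T_t$, keep only the records with jump sequence $w$ and all jump times before $r\le t$. Equation (10) gives
$$\mathcal T_t\succeq\frac{r^m}{m!}\operatorname{Ad}_{e^{tA}G_w(r)}.\tag{11}$$

We have $G_w(0)=L_w$, and $\|G_w^{(n)}\|\le(2\|A\|)^ne^{2t\|A\|}$ on $[0,t]$. Taking the $n$-th finite difference with step $t/n$ gives
$$\Big\|L_w-\sum_{j=1}^n(-1)^{j-1}\binom njG_w(jt/n)\Big\|\le(C/N)^n .$$
Replace each $L_w$ in $K$ by this sum, and multiply on the left by $e^{tA}$. The result is $\tilde K$. It is a combination of the operators in Eq. (11), with $r\ge t/n$ and with coefficients of total modulus at most $24^n$. Equation (10) finishes the proof. ∎

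For $a=Z,Y$, let $P_a(r)$ be the projector onto $\max_\nu|M_a^\nu|\le r$. For $\omega\ge0$, put
$$\operatorname{err}_r(\omega)=\operatorname{tr}\big[\omega\,(2-P_Z(r)-P_Y(r))\big].$$

**Proposition 4 (erasure).** *For every $a_1>0$ there are $a_0,\alpha_0>0$, depending only on $x,\beta,a_1$, with the following property. Let $N^{x-2}\le p\le\alpha_0N^{x-1}$ and $t_*=N^{-15x}$. There are a number $q$ with $e^{-Cs\log^2N}\le q\le e^{-s}$ and completely positive maps $\mathcal E,\mathcal E_0$ such that $\mathcal T_{t_*}\succeq q\mathcal E$ and $\mathcal T_{t_*}\succeq q\mathcal E_0$. For every state $\rho$,*
$$\tfrac14\operatorname{tr}[P_Z(a_0)\rho]-N^{-6x}\le\operatorname{tr}\mathcal E\rho\le N^{8x},\qquad \operatorname{err}_{a_1}(\mathcal E\rho)\le N^{-6x}(1+\operatorname{tr}\mathcal E\rho),\tag{12}$$
$$\operatorname{tr}\mathcal E_0\rho\ge\tfrac12,\qquad \operatorname{tr}\big[(1-P_Y(a_0/4))\,\mathcal E_0\rho\big]\le N^{-6x}(1+\operatorname{tr}\mathcal E_0\rho).\tag{13}$$

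Thus $\mathcal E_0$ removes all overlaps along $Y$. The map $\mathcal E$ does the same and also selects the part of the state with small overlaps along $Z$.

*Proof.* Two opposite jumps at one site give
$$B_k:=2(L_{k+}L_{k-}+L_{k-}L_{k+})=\operatorname{sech}\beta h_k=\cos\varphi_k,\qquad \varphi_k=\arctan\sinh\beta h_k .$$
Hence $\cos(j\varphi_k)$ is a Chebyshev polynomial in $B_k$. It is a combination of products of at most $2|j|$ jump operators, with coefficients of total modulus at most $12^{|j|}$.

*Dephasing.* Let $k$ be a uniform site. Let $j$ be the difference of two independent uniform elements of $\{1,\dots,n_1\}$, where $n_1=\lceil C_1s\rceil$. The Fejér kernel $\mathcal F(u)=\mathbb E\cos ju$ lies in $[0,1]$, and $\mathcal F(u)\le(\pi/n_1u)^2$ for $|u|\le\pi$. The averaged map $\mathbb E\operatorname{Ad}_{\sqrt2\cos(j\varphi_k)}$ multiplies $\rho(\sigma,\sigma')$ by
$$\kappa(\sigma,\sigma')=\frac1N\sum_k\Big[\mathcal F\big(\varphi_k(\sigma)-\varphi_k(\sigma')\big)+\mathcal F\big(\varphi_k(\sigma)+\varphi_k(\sigma')\big)\Big].$$
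In particular, $1\le\kappa(\sigma,\sigma)\le2$.

Let $\sigma'=\sigma^I$ with $1\le|I|\le14x$. By Eq. (4), both $|h_k(\sigma)|$ and $|h_k(\sigma')|$ are bounded by a constant outside a set of $N/16$ sites. Together with Lemma 2, this gives $|\varphi_k(\sigma)\pm\varphi_k(\sigma')|\ge c/s$ for both signs, outside a set of $N/8$ sites. For large $C_1$ we obtain
$$0\le\kappa(\sigma,\sigma^I)\le\tfrac12.\tag{14}$$

*Selection.* Let $\bar B=N^{-1}\sum_kB_k$. If some $|m_\nu|$ exceeds $a_1$, Eq. (5) gives $N^{-1}\sum_k|h_k|\ge a_1^{x-1}/2$ for small $\alpha_0$. Since $|h|_N\le C$, a fixed fraction of the fields is then bounded away from zero. Thus $\bar B\le1-c_1$ for some $c_1(x,\beta,a_1)>0$.

On the other hand, $1-\bar B\le\beta^2|h|_N^2/2$. By Eq. (4), we can choose $a_0$ and $\alpha_0$ so that $\bar B\ge1-c_1/2$ whenever all $|m_\nu|\le a_0$.

With $D=\lceil\log^2N\rceil$, define
$$g=\sum_{i\ge(1-3c_1/4)D}\binom Di\bar B^i(1-\bar B)^{D-i}\in[0,1].$$
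By Hoeffding's inequality, $g\ge1/2$ on the range of $P_Z(a_0)$, and $g\le e^{-c_1^2D/8}$ on the range of $1-P_Z(a_1)$. As a polynomial in the jump operators, $g$ has degree at most $2D$ and coefficients of total modulus at most $9^D$.

*The maps.* Let $R=\lceil7x\log_2N\rceil$. Take $R$ independent pairs $(k_r,j_r)$ and set
$$K=g\prod_{r=1}^R\sqrt2\cos(j_r\varphi_{k_r}),\qquad \mathcal E^\flat=\mathbb E\operatorname{Ad}_K .$$
The map $\mathcal E^\flat$ multiplies $\rho(\sigma,\sigma')$ by $g(\sigma)g(\sigma')\kappa(\sigma,\sigma')^R$. Therefore
$$\tfrac14\operatorname{tr}[P_Z(a_0)\rho]\le\operatorname{tr}\mathcal E^\flat\rho\le2^R,$$
and the weight of $\mathcal E^\flat\rho$ outside $P_Z(a_1)$ is superpolynomially small.

Now expand $(M_Y^\nu)^{14x}$ in Pauli strings. The identity has coefficient at most $CN^{-7x}$. The other strings flip between $1$ and $14x$ spins, and their coefficients have total modulus at most one. Since $\sum_\sigma|\rho(\sigma,\sigma^I)|\le1$, Eq. (14) gives
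$$\operatorname{tr}\big[(M_Y^\nu)^{14x}\mathcal E^\flat\rho\big]\le CN^{-7x}\operatorname{tr}\mathcal E^\flat\rho+2^{-R}.$$
By Markov's inequality and a sum over $\nu$, the weight outside $P_Y(r)$ is at most $C_rN^{-6x-1}(1+\operatorname{tr}\mathcal E^\flat\rho)$ for each fixed $r>0$.

Finally, apply Lemma 3 to each $K$, with $t=t_*$ and $n=2(Rn_1+D)=O(s\log N)$. Set $\mathcal E=\mathbb E\operatorname{Ad}_{\tilde K}$. Since $\|K\|^2\le2N^{7x}$, we have $\|\mathcal E\rho-\mathcal E^\flat\rho\|_1\le N^{-7x}$. This proves Eq. (12), and Lemma 3 supplies $q$. The same construction with $g=1$ gives $\mathcal E_0$ and Eq. (13). ∎

### D. Validity of the mean-field equation for finite times

We need Eq. (2) with failure probability $e^{-cs}$. We use exponential moments and imaginary-time conjugation, a standard method for local Hamiltonians [12]. The jump operators here act on all qubits, so they require a separate estimate.

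**Lemma 5.** *Let $A=u\cdot M^\nu$ with $|u|\le1$, and let $W=e^{\vartheta sA}$. For $0<\vartheta\le c$,*
$$\big\|W^{-1/2}\mathcal L^*(W)W^{-1/2}-\vartheta s\,\mathcal L^*(A)\big\|\le C\vartheta^2s .$$

*Proof.* Write $O(z)=e^{zNA}Oe^{-zNA}$ and $\operatorname{ad}O=[NA,O]$. For a family $(O_k)$, let $\|(O_k)\|_{\rm col}=\|\sum_kO_k^\dagger O_k\|^{1/2}$.

If $O$ is a sum of $d$-local terms, then $r\mapsto O(ir)$ has frequencies in $[-2d,2d]$. Bernstein's inequality gives $\|\operatorname{ad}O\|\le2d\|O\|$, and the same holds for the column norm.

Let $|z|\le z_0=c/\lambda$, and put $\delta_k=h_k(z)-h_k=\sum_{n\ge1}z^n\operatorname{ad}^nh_k/n!$. For small $c$, Eq. (4) gives
$$\|\delta_k\|\le\frac\pi{8\beta},\qquad \|(\delta_k)\|_{\rm col}\le C|z|\sqrt N .$$
We also claim that $\|[h_k,\delta_k]\|\le C|z|$. There are three kinds of terms.

- For $n=1$, the Schur test and Eq. (6) give $\|[h_k,\operatorname{ad}h_k]\|\le C$.
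- For $n=2$, use $[h_k,\operatorname{ad}^2h_k]=\operatorname{ad}[h_k,\operatorname{ad}h_k]$ and Bernstein's inequality.
- The terms with $n\ge3$ contribute at most $C|z|^3\lambda^2\le C|z|$.

It follows that, for real $r$,
$$\|(\delta_ke^{irh_k})\|_{\rm col}\le C(1+|r|)\,|z|\sqrt N .$$

The derivative of $f=f_\pm$ is analytic and decays exponentially in the strip $|\operatorname{Im}h|\le\pi/(4\beta)$. Hence $f'(h)=\int\phi(t)e^{ith}dt$ with $|\phi(t)|\le Ce^{-\pi|t|/(4\beta)}$. Duhamel's formula gives
$$f(h_k)(z)-f(h_k)=\int dt\,\frac{\phi(t)}t\int_0^tdr\;e^{i(t-r)(h_k+\delta_k)}\,\delta_k\,e^{irh_k}.$$
The left exponential has norm at most $e^{\pi|t|/(8\beta)}$. This family therefore has column norm at most $C|z|\sqrt N$.

Let $\mathbf L$ be the column of all jump operators. Since $\|\sigma_k^\pm(z)-\sigma_k^\pm\|\le C|z|$, we obtain
$$\|\mathbf L\|\le\sqrt N,\qquad \|\mathbf L(z)-\mathbf L\|\le C|z|\sqrt N .$$
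The entire function $\Psi(z)=e^{-zNA}\mathcal L^*(e^{2zNA})e^{-zNA}$ equals
$$i\big(H(-z)-H(z)\big)+\mathbf L(\bar z)^\dagger\mathbf L(z)-\tfrac12\mathbf L(\bar z)^\dagger\mathbf L(-z)-\tfrac12\mathbf L(-\bar z)^\dagger\mathbf L(z).$$
Thus $\|\Psi(z)\|\le C|z|N\le Cs$ for $|z|\le z_0$. We have $\Psi(0)=0$ and $\Psi'(0)=2N\mathcal L^*(A)$. Cauchy's estimate at $z=\vartheta/(2\lambda)$ proves the lemma. ∎

In the rest of this subsection, $\rho\ge0$ and $\operatorname{tr}\rho\le1$. The *weight* of an event is the trace of its projector against $\rho$. Initial points $v(0)$ range over a fixed bounded set.

**Lemma 6.** *Given $T,\eta>0$, there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and every $\gamma>0$, there is $\gamma'>0$ with the following property. Fix $\nu$. Let $\dot v=Jv+\phi(t)e_Z$, where $\phi$ is continuous and $|\phi|\le1$, and let $\chi\ge0$ be continuous. Assume:*

*(i) For $a=Z,Y$, the event $|M_a^\nu-v_a(0)|>r_a$ has weight at most $e^{-\gamma s}$ in $\rho$.*

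*(ii) For each $t\le T$, there is a set $S_t$ of configurations whose complement has weight at most $e^{-\gamma s}$ in $\mathcal T_t\rho$, and $|\Phi^\nu-\phi(t)|\le\chi(t)$ within Hamming distance $\eta N$ of $S_t$.*

*Then, for $t\le T$, the event $|M_a^\nu-v_a(t)|>R_a(t)+\eta$ has weight at most $e^{-\gamma's}$ in $\mathcal T_t\rho$, where*
$$R_a(t)=\sum_{a'}|(e^{tJ})_{aa'}|\,r_{a'}+\int_0^te^{-(t-t')/2}\chi(t')\,dt'.$$

*Proof.* Fix $t$ and $a$. For $t'\le t$, put
$$u(t')=\pm e^{(t-t')J^{\mathsf T}}e_a,\qquad W=e^{\vartheta s\,u(t')\cdot(M^\nu-v(t'))},\qquad \omega=W^{1/2}(\mathcal T_{t'}\rho)W^{1/2},$$
and let $y(t')=\operatorname{tr}\omega$. Conjugation by $W^r$ with $|r|\le1/2$ changes $M_Z^\nu$ and $M_Y^\nu$ by $O(\vartheta)$. Hence
$$W^{-1/2}\dot WW^{-1/2}=\vartheta s\big[\dot u\cdot(M^\nu-v)-u\cdot\dot v+O(\vartheta)\big].$$
By Eq. (6), the last term of Eq. (1) has norm $O(\varepsilon_N)$. When we add the bound of Lemma 5, the terms containing $J$ cancel, and
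$$\dot y\le\vartheta s\,\operatorname{tr}\Big[\omega\big(u_Z(\Phi^\nu-\phi)+C(\vartheta+\varepsilon_N)\big)\Big].$$

Expand $e^{\vartheta su\cdot M^\nu/2}$ in its Taylor series. Terms of order at most $\eta N$ flip at most $\eta N$ spins. The remainder has norm at most $e^{-\eta N}$ if $\vartheta\le\eta/10$. The weight of $\omega$ at distance greater than $\eta N$ from $S_{t'}$ is therefore at most $2e^{C\vartheta s}(e^{-\gamma s}+e^{-2\eta N})$. This is at most one for small $\vartheta$, so
$$\dot y\le\vartheta s\big[e^{-(t-t')/2}\chi(t')+C(\vartheta+\varepsilon_N)\big]y+2s .$$

At $t'=0$, write $W=e^{A_Z+A_Y}$, separating the two components. A site-by-site expansion gives $\|e^{-A_Z}We^{-A_Y}\|\le e^{C\vartheta^2s}$. For $\vartheta$ small compared with $\gamma$, the Cauchy–Schwarz inequality and (i) give
$$y(0)\le e^{C\vartheta^2s}\prod_{a'}\big(\operatorname{tr}\rho\,e^{2A_{a'}}\big)^{1/2}\le2\exp\Big(\vartheta s\Big[\sum_{a'}|u_{a'}(0)|\,r_{a'}+C\vartheta\Big]\Big).$$
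By Grönwall's inequality,
$$y(t)\le C(1+T)s\,\exp\Big(\vartheta s\big[R_a(t)+C(1+T)(\vartheta+\varepsilon_N)\big]\Big).$$
Choose $\alpha_0$ and $\vartheta$ so that $C(1+T)(\vartheta+\varepsilon_N)\le\eta/2$, and apply Markov's inequality. Only $\vartheta$ depends on $\gamma$. ∎

Call $\rho$ *$\gamma$-localized at $(\mu,v,r,b)$* if, for each of $a=Z,Y$, the event
$$|M_a^\mu-v_a|>r\quad\text{or}\quad\max_{\nu\ne\mu}|M_a^\nu|>b$$
has weight at most $e^{-\gamma s}$. We omit $\gamma$ when it is some positive constant.

**Proposition 7.** *Given $T,\delta>0$, there is $b_*(x,\beta,T,\delta)>0$ such that, for each $0<b\le b_*$, there is $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$, and let $v$ solve Eq. (2). If $\rho$ is $\gamma$-localized at $(\mu,v(0),b,b)$, then $\mathcal T_t\rho$ is $\gamma'$-localized at $(\mu,v(t),\delta,3be^{-t/4})$ for all $t\le T$. Here $\gamma'>0$ depends on $\gamma$ and on the fixed parameters.*

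*Proof.* Lemma 1 implies
$$|\Phi^\mu-\tanh(\beta m_\mu^{x-1})|+\max_{\nu\ne\mu}|\Phi^\nu|\le C\big(\varepsilon_N+\max_{\nu\ne\mu}m_\nu^2\big).$$
Suppose that $\mathcal T_t\rho$ is localized at $(\mu,v(t),r_j(t),b_j(t))$, uniformly for $t\le T$. This is trivially true for $j=0$ with large constants $r_0,b_0$.

Let $\varepsilon_N\le\eta$. Apply Lemma 6 to $\mu$ with $\phi=\tanh(\beta v_Z^{x-1})$, and to each $\nu\ne\mu$ with $v=0$ and $\phi=0$. A union bound over patterns is harmless because $s\ge\sqrt N/2$. We obtain localization with radii
$$b_{j+1}(t)=2be^{-t/2}+\eta+C_2\int_0^te^{-(t-t')/2}\big[\min(b_j,1)^2+\eta\big]dt',$$
$$r_{j+1}(t)=2be^{-t/2}+\eta+C_2\int_0^te^{-(t-t')/2}\big[r_j+\min(b_j,1)^2+\eta\big]dt',$$
where $C_2$ depends only on $x$ and $\beta$.

This Picard iteration converges uniformly on $[0,T]$, and its limit depends continuously on $\eta$. For $\eta=0$ and $2b\le1/(4C_2)$, the limit satisfies $b_\infty(t)\le2be^{-t/4}$ and $r_\infty(t)\le C_Tb$. Choose $b_*$ with $C_Tb_*\le\delta/2$, then $\eta$ small, and then a fixed large $j$. The same $\alpha_0$ serves in every iteration. ∎

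We finally relate localization to the readout. The variables $\hat M_a^\nu$ for one basis $a$ can be generated by measuring every qubit in that basis and discarding each outcome with probability $1/2$. Given the full outcome, $|\hat M_a^\nu-M_a^\nu|>\eta$ has probability at most $2e^{-\eta^2N/2}$. This has two consequences.

**(R1)** If $\rho$ is localized at $(\mu,v,r,b)$, its readout respects the radii $r+\eta$ and $b+\eta$, except with weight $e^{-cs}$.

**(R2)** Let $G$ be the POVM element of a readout event that implies the radii $r,b$ around $(\mu,v)$. Then $G\rho G$ is localized at $(\mu,v,r+\eta,b+\eta)$ for *every* $\rho$.

To see (R2), note that $G^2\le G\le G_a$, where $G_a$ imposes only the conditions in basis $a$. The operator $G_a$ is diagonal in that basis. Its entries outside the enlarged radii are at most $2e^{-\eta^2N/2}$.

### E. Stability of the PM phase

An erased state must remain paramagnetic for much longer than $1/q$. Proposition 7 is too weak for this purpose. We use instead an argument of Nash type [13] for the purity.

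**Proposition 8.** *For every $d>0$ there are $a_1,t_1>0$, depending only on $x,\beta,d$, and constants $\alpha_0,c>0$, such that for $\alpha\le\alpha_0$, $\omega\ge0$ and $t\ge t_1$,*
$$\operatorname{tr}[E_d\mathcal T_t\omega]\le2\operatorname{err}_{a_1}(\omega)+\big(e^{-cs}+te^{-cN}\big)\operatorname{tr}\omega .$$

*Proof.* *Dissipation at one site.* Let $\mathcal D_k$ be the dissipator at site $k$, and let $\mathbb E_k$ completely depolarize that site. Write a Hermitian operator as $\omega=\left(\begin{smallmatrix}A&B\\B^\dagger&D\end{smallmatrix}\right)$ with respect to $Z_k$. Its blocks are indexed by pairs of configurations of the other spins. Let $h,h'$ be the two values of $h_k$ for such a pair, and put $\theta=\tanh\beta h$ and $\theta'=\tanh\beta h'$.

Then $\operatorname{tr}(\omega\mathcal D_k\omega)$ is the sum, over matrix entries, of
$$-\tfrac12|A-D|^2-|B|^2-\tfrac12\sum_\pm\big(f_\pm(h)-f_\pm(h')\big)^2\operatorname{Re}(A\bar D)+\tfrac{\theta+\theta'}4\big(|A|^2-|D|^2\big)+\tfrac{\theta-\theta'}2|B|^2 .$$
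By Young's inequality, this is at most
$$-\tfrac14|A-D|^2-\tfrac12|B|^2+C(h^2+h'^2)\big(|A|^2+|D|^2+|B|^2\big).$$
Consequently,
$$\operatorname{tr}(\omega\mathcal D_k\omega)\le-\tfrac14\|\omega-\mathbb E_k\omega\|_2^2+C\operatorname{tr}(h_k^2\omega^2).\tag{15}$$

*Decay of the purity.* Fix a small $a\le d$, and assume $\varepsilon_N\le a^2$. Let $V=C_3N(1-P_Z(a))$. For large $C_3$, Eq. (4) gives
$$C\sum_kh_k^2-2V\le C_4a^4N,$$
where $C$ is the constant in Eq. (15).

Let $\tilde\omega_t$ solve $\dot{\tilde\omega}=\mathcal L\tilde\omega-\{V,\tilde\omega\}$, starting from $\omega_0\ge0$ with $\operatorname{tr}\omega_0\le1$. This evolution is completely positive and does not increase the trace. Expand $\tilde\omega=2^{-N}\sum_Pr_PP$ in Pauli strings, so that $|r_P|\le1$. Put $Q=2^N\operatorname{tr}\tilde\omega^2=\sum_Pr_P^2$. The Hamiltonian does not change $Q$, and Eq. (15) gives
$$\tfrac12\dot Q\le-\tfrac14\sum_P|P|\,r_P^2+C_4a^4NQ,$$
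where $|P|$ is the number of sites on which $P$ acts.

Let $\eta=8C_4a^4$. The number $Q_0$ of strings with $|P|\le\eta N$ is $\exp[O(\eta\log(1/\eta))N]$. It is at most $e^{a^2N/16}$ for small $a$. Since $\sum|P|r_P^2\ge\eta N(Q-Q_0)$,
$$\dot Q\le-\frac{\eta N}4\,(Q-2Q_0).$$
As $Q(0)\le2^N$, we get $Q\le3Q_0$ for all $t\ge t_1:=4/\eta$.

By Hoeffding's inequality, both $E=E_d$ and $E=1-P_Z(a)$ satisfy $2^{-N}\operatorname{tr}E\le e^{-a^2N/9}$. The Cauchy–Schwarz inequality then gives
$$\operatorname{tr}(E\tilde\omega_t)\le e^{-cN}\qquad(t\ge t_1).\tag{16}$$

*Removing $V$.* Choose $a_1\le a/9$ with $3a_1\le b_*(x,\beta,t_1,a)$. Normalize $\operatorname{tr}\omega=1$, and set $G=1-E_{2a_1}$ and $\omega_0=G\omega G$. By (R2), $\omega_0$ is localized at $(1,0,3a_1,3a_1)$. Proposition 7 with $v=0$ shows that $\mathcal T_t\omega_0$ has weight at most $e^{-cs}$ outside $P_Z(a)$ for $t\le t_1$.

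For any $\omega'\ge0$ of trace at most one,
$$\|\{V,\omega'\}\|_1\le2C_3N\big(\operatorname{tr}[(1-P_Z(a))\omega']\big)^{1/2}.$$
Use Duhamel's formula with $\omega'=\mathcal T_t\omega_0$ on $[0,t_1]$. Afterwards use it with $\omega'=\tilde\omega_t$ and Eq. (16). After decreasing $c$, we obtain
$$\|\mathcal T_t\omega_0-\tilde\omega_t\|_1\le e^{-cs}+te^{-cN}.$$
Finally, $\omega\le2\omega_0+2(1-G)\omega(1-G)$, and $\operatorname{tr}[(1-G)\omega]\le\operatorname{err}_{a_1}(\omega)+e^{-cN}$. Together with Eq. (16), these bounds prove the proposition. ∎

### F. Forgetting in the LC phase and in a strong field

Both proofs use the splitting of a Markov kernel along a minorization [14]. Under Eq. (3), we have $s\log^2N=o(N)$. The term $te^{-cN}$ in Proposition 8 is therefore exponentially small at all times used below.

*Proof of Theorem 1.* The origin is a fixed point, so it does not belong to $U$. Choose $d$ with $F^\mu(U,b)\le E_d$. Take $a_1,t_1$ from Proposition 8, and then $a_0,q,\mathcal E$ from Proposition 4. Write $P_0=P_Z(a_0)$.

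*Step 1: the LC passes through $P_0$.* Every trajectory from $U$ converges to the cycle, so its component $v_Z$ changes sign. By compactness, this happens before a common time $T_0$.

Let $6b\le a_0$ and $2b\le b_*(x,\beta,T_0+1,a_0/2)$. Partition $U$ into a fixed number of cells $U_i$ of diameter at most $b$, and pick $v_i\in U_i$. Put $F_i=F^\mu(U_i,b)$. Choose an integer $j_i$ such that $j_it_*\le T_0+1$ lies within $t_*$ of a zero of $v_Z$ on the trajectory from $v_i$. Let $O_i=\mathcal T_{j_it_*}^*(P_0)$.

By (R2) and Proposition 7, $\|F_i(1-O_i)F_i\|\le e^{-2cs}$. Since $0\le O_i\le1$, this gives $\|F_i(1-O_i)\|\le e^{-cs}$. For every $\omega\ge0$ of trace at most one, the Cauchy–Schwarz inequality yields
$$\operatorname{tr}[F^\mu(U,b)\,\omega]\le\sum_i\Big[\big(\operatorname{tr}[P_0\mathcal T_{j_it_*}\omega]\big)^{1/2}+e^{-cs}\Big].\tag{17}$$

*Step 2: splitting.* The map $\mathcal S=\mathcal T_{t_*}-q\mathcal E$ is completely positive. Put $\rho_j=\mathcal S^j\rho$ and $\omega_j=q\mathcal E\rho_j$. Then
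$$\mathcal T_{jt_*}\rho=\rho_j+\sum_{l<j}\mathcal T_{(j-1-l)t_*}\omega_l,\qquad \sum_l\operatorname{tr}\omega_l\le1.\tag{18}$$
Each $\operatorname{tr}\omega_l$ is at most $qN^{8x}$. The total trace removed during any bounded time interval is thus superpolynomially small. Let $\bar\jmath=\lceil N^{3x}/q\rceil$.

*Step 3: the erased part.* By Eq. (12), $\operatorname{err}_{a_1}(\omega_l)\le N^{-6x}(q+\operatorname{tr}\omega_l)$. Apply Proposition 8 to the terms of Eq. (18) that have evolved for at least a time $t_1$. The more recent terms are negligible by Step 2. For $j<\bar\jmath$, the whole sum contributes at most $CN^{-3x}$ to the probability of $E_d$, and hence to that of $F^\mu(U,b)$.

*Step 4: the remaining part.* Equations (12) and (18) give, for each $i$,
$$\frac1{\bar\jmath}\sum_{j<\bar\jmath}\operatorname{tr}[P_0\rho_{j+j_i}]\le\frac4{q\bar\jmath}+4N^{-6x}\le CN^{-3x}.$$
The operator $\mathcal T_{j_it_*}\rho_j-\rho_{j+j_i}$ is positive, and its trace is superpolynomially small. By Eq. (17) and Jensen's inequality, the average of $\operatorname{tr}[F^\mu(U,b)\rho_j]$ over $j<\bar\jmath$ is at most $CN^{-3x/2}$.

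Adding Steps 3 and 4 and summing over $\mu$, we find that every state $\rho$ satisfies
$$\frac1{\bar\jmath}\sum_{j<\bar\jmath}\sum_\mu\operatorname{tr}\big[F^\mu(U,b)\,\mathcal T_{jt_*}\rho\big]\le CpN^{-3x/2}\le\frac1{2N}.$$
Apply this to $\mathcal T_t\rho$ and integrate over $t$ in an interval of length $t_*$. The continuous time average over any window of length $\bar\jmath t_*\le e^{Cs\log^2N}$ is then at most $1/(2N)$. A longer interval is covered by such windows of at most twice its length. ∎

*Proof of Theorem 2.* Take $a_1,t_1$ from Proposition 8 and $a_0$ from Proposition 4. None of them depends on $\Omega$. Let $t_\Omega=\pi/(4\Omega)$, and choose $\Omega_0$ so that $t_\Omega\le a_0/8$.

The matrix $e^{t_\Omega J}$ is within $t_\Omega$ of a rotation by $\pi/2$. Hence its $ZZ$ entry has modulus at most $t_\Omega$.

For any state $\rho$, let $\omega=\mathcal E_0\rho/\operatorname{tr}\mathcal E_0\rho$. By Eq. (13), $\omega$ is within $o(1)$ in trace norm of its compression by $P_Y(a_0/4)$. Apply Lemma 6 to this compression, for every $\nu$, with
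$$v=0,\qquad\phi=0,\qquad\chi=1,\qquad r_Z=1,\qquad r_Y=\eta=a_0/4,$$
and with $S_t$ the set of all configurations. Since $R_Z(t_\Omega)+\eta\le a_0$, we get $\operatorname{tr}[P_Z(a_0)\mathcal T_{t_\Omega}\omega]\ge1/2$.

Set $\mathcal E'=\mathcal E\,\mathcal T_{t_\Omega}\mathcal E_0$ and $t'=t_\Omega+2t_*$. Then $\mathcal T_{t'}\succeq q^2\mathcal E'$. By Eqs. (12) and (13), every state $\rho$ satisfies
$$\operatorname{tr}\mathcal E'\rho\ge\tfrac19\operatorname{tr}\mathcal E_0\rho\ge\tfrac1{18},\qquad \operatorname{err}_{a_1}(\mathcal E'\rho)\le10N^{-6x}\operatorname{tr}\mathcal E'\rho .$$

Split the evolution as in Eq. (18), now with $\mathcal S=\mathcal T_{t'}-q^2\mathcal E'$. After $\bar\jmath=\lceil q^{-3}\rceil$ steps, the remaining trace is at most $e^{-1/(18q)}$. Evolve for a further time $t_1$ and apply Proposition 8 to every erased part. At time $\bar\jmath t'+t_1\le e^{Cs\log^2N}$, the probability of $E_d$ is at most $1/N$. Since $\rho$ was arbitrary, the same bound holds at all later times. ∎

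### G. Retrieval in the FM and LC phases

*Proof of Theorem 3.* An attractor attracts compact subsets of its basin uniformly. We can therefore choose $\delta>0$ and $T\ge10$ such that $v(t)+[-2\delta,2\delta]^2\subset U$ whenever $t\ge T$ and $v(0)\in\mathcal K\cup U$. Set $t_0=T$, and let $2b\le b_*(x,\beta,2T,\delta)$.

Write $F=F^\mu(U,b)=\sum_{i=1}^nF_i$, using a fixed number $n$ of cells of diameter at most $b$, with points $v_i$ as above. By (R2), $F_i\rho F_i$ is localized at $(\mu,v_i,2b,2b)$ for every $\rho$. Proposition 7 shows that, for $t\in[T,2T]$, its evolution is localized at $(\mu,v_i(t),\delta,b/2)$. Using (R1) and $F\rho F\le n\sum_iF_i\rho F_i$, we obtain
$$\operatorname{tr}\big[(1-F)\,\mathcal T_t(F\rho F)\big]\le e^{-2cs}\qquad(T\le t\le2T)\tag{19}$$
for every $\rho\ge0$ of trace at most one.

By Hoeffding's inequality, the cue is localized at $(\mu,(m_\mu(\sigma),0),2b,2b)$. Equation (19) therefore also holds with $|\sigma\rangle\langle\sigma|$ in place of $F\rho F$.

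Write $t=t'+jT$ with $t'\in[T,2T]$. Insert the map $\rho\mapsto F\rho F$ at the $j$ times $t',t'+T,\dots,t-T$. We use the gentle-measurement inequality [15]
$$\|\rho-F\rho F\|_1\le2\big(\operatorname{tr}[(1-F)\rho]\big)^{1/2}.$$
By Eq. (19), each insertion changes the state by at most $2e^{-cs}$ in trace norm. The failure probability of the true evolution is thus at most $(2j+1)e^{-cs}\le te^{-cs}$. ∎

## IV. Conclusion

For even $x\ge4$ and fixed positive temperature, the open quantum modern Hopfield network retrieves a small constant times $N^{x-1}$ random patterns on every attractor of its one-pattern equation. For stable LCs around the origin, and for loads in the range (3), we determined the cost of this storage:
$$p\,(\log\tau)^2=N^{x+o(1)}.$$
Within this range the lifetime is subexponential. An exponential lifetime is guaranteed for $p\le N^{x-2}$, one power of $N$ below the classical capacity. The forgetting is caused by the measurement back-action of the same jumps that perform the retrieval, and it does not appear in the mean-field equation.

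Several questions remain. We do not know whether the factor $\log^2N$ can be removed, and we have not determined the largest admissible $\alpha_0$. For FM fixed points, Theorem 3 gives a lower bound on the lifetime that we do not claim to be sharp. Finally, our upper bound uses the stability of the PM solution observed in Ref. [6]. For $x=2$ that solution is unstable in the LC phase, and the fate of an erased memory requires a different analysis.
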